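# A Simple Inequality behind the Zeros of Iterative Belief Propagation

Claude

*Autonomous unpublished manuscript*

## Abstract

Dechter and Mateescu showed that iterative belief propagation (IBP) gives zero belief, step for step, to exactly the tuples that distributed relational arc-consistency removes. As a result, its zeros stabilize and are correct. We derive all of this from one inequality. Once the input tables are rescaled, messages never increase, and an updated belief lies between the product and the minimum of two numbers: the old belief, and the sender's total belief in the matching tuples. Both bounds are positive exactly when both numbers are, which is the rule of arc-consistency. The proof compares no messages between the two algorithms and quotes no result on constraint propagation. It holds for every join-graph and every schedule.

## 1 INTRODUCTION AND MOTIVATION

This paper gives a short proof that belief propagation enforces arc-consistency on its zero beliefs. The method is to bound the numerical effect of a single message.

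Pearl's algorithm is exact on poly-trees [Pearl1988], but on networks with loops its iterative version may converge to wrong answers, or not at all. Its zeros behave better. [Horsch and Havens2000] observed, for binary constraint problems, that belief propagation with Boolean operations computes arc-consistency. [Dechter and Mateescu2003] showed that IBP on any dual join-graph generates the same zero tuples as *distributed relational arc-consistency* (DR-AC) at every step (their Theorem 4.2). They deduced that the zeros converge (Corollary 1) and are sound (Theorem 4.3). The correspondence is developed further in [Mateescu et al.2010, Dechter et al.2010].

The original proof runs the two algorithms side by side and matches their messages by induction. Convergence and soundness are then imported from the theory of arc-consistency. The induction can be condensed to the familiar remark that positivity turns products into joins and sums into projections. That remark leaves a step open, however. An IBP message leaves out what its recipient sent, while a DR-AC message, as defined, includes it. The two messages can therefore have different zeros (Example 4.5), and a further argument is needed to show that the same tuples are removed.

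We work with the beliefs of IBP alone. One inequality replaces the matching of messages, the further argument and the imported results.

The ingredients are known. Beliefs are insensitive to scaling [Mooij and Kappen2007]. Monotone iteration is a standard tool in constraint propagation [Apt1999]. The three products in Lemma 4.2 underlie the Hugin update [Jensen et al.1990] and the reparameterization view of IBP [Wainwright et al.2003], and the zero divisors of that update are handled in [Jensen1996] through supportive links. Our contribution is to choose a scale at which messages decrease numerically, so that these products give a two-sided bound with no division and no case analysis. We have not seen this bound elsewhere.

Section 2 fixes notation and describes DR-AC, section 3 describes IBP, section 4 contains the proof and its extensions, and section 5 concludes.

## 2 PRELIMINARIES AND BACKGROUND

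**Belief networks.** A belief network over finitely many variables with finite domains gives a distribution $P$ as a product of conditional probability tables (CPTs). Fix evidence $e$ with $P(e)>0$. As in [Dechter and Mateescu2003], the observed values are substituted into every CPT and the observed variables are dropped. The product of the resulting tables at a complete assignment $z$ is $P(z,e)$. A function applied to an assignment ignores the variables outside its scope.

**Join-graphs.** Both algorithms run on a finite undirected graph. Each node $u$ has a set of neighbors $ne(u)$, a scope $S_u$, and a nonnegative table $p_u$ over $S_u$, with

$$\prod_u p_u(z)=P(z,e).$$

Each arc has a label $l_{uv}=l_{vu}\subseteq S_u\cap S_v$. In a *dual join-graph* the tables are the CPTs themselves, and the labels satisfy a connectedness condition that we will not need.

A *tuple of $u$* is an assignment to $S_u$. Tuples $x$ and $y$ of adjacent nodes $u$ and $v$ *match*, written $x\sim y$, if they agree on $l_{uv}$.

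**Schedules.** A *step* $u\to v$ sends one message along an arc. A *schedule* is any sequence of steps. An *iteration* is a finite block of steps that uses every arc in both directions.

**DEFINITION 2.1 (flat network; DR-AC)** *The flat network has the relations $R_u=\{x : p_u(x)>0\}$. DR-AC keeps a relation $H_u^v$ over $l_{uv}$ for each direction of each arc, initially the universal one. The current relation of $u$ is*

$$Q_u=R_u\bowtie\big(\bowtie_{w\in ne(u)}H_w^u\big),$$

*where $\bowtie$ is the relational join. Tuples outside $Q_u$ are called removed. The step $u\to v$ replaces $H_u^v$ by the projection of $Q_u$ on $l_{uv}$.*

This is Definition 2.4 of [Dechter and Mateescu2003]. In terms of the current relations, it starts from $Q_u=R_u$, and the step $u\to v$ performs

$$Q_v\leftarrow\{y\in Q_v : x\sim y\text{ for some }x\in Q_u\}. \qquad (1)$$

Indeed, if the earlier steps had this form then $Q_u$ has only shrunk. The new message is then contained in the old one, so replacing the old one amounts to joining the new one to $Q_v$.

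## 3 ITERATIVE BELIEF PROPAGATION OVER JOIN-GRAPHS

**DEFINITION 3.1 (IBP)** *IBP keeps a function $h_u^v$ over $l_{uv}$ for each direction of each arc, initially the constant 1. At any moment, the pending message from $u$ to $v$ and the belief of $u$ are*

$$\hat h_u^v=\sum_{S_u-l_{uv}}\ p_u\prod_{w\in ne(u)-\{v\}}h_w^u,\qquad\quad b_u=p_u\prod_{w\in ne(u)}h_w^u. \qquad (2)$$

*The step $u\to v$ replaces $h_u^v$ by $\hat h_u^v$.*

The algorithm reports $b_u$, normalized, as its estimate of $P(S_u|e)$. The belief of a single variable is a marginal of such a $b_u$.

Multiplying a table or a message by a positive constant only multiplies later messages and beliefs by positive constants. Neither rescaling the tables nor normalizing the messages affects any zero.

## 4 RESCALING THE BAYESIAN NETWORK

From now on we scale each table $p_u$ so that its entries sum to at most 1, and we leave the messages unnormalized. Inequalities between functions are meant entry by entry.

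**Lemma 4.1** *At all times, $\hat h_u^v\le h_u^v\le 1$ for all adjacent $u,v$.*

**Proof.** This holds initially by the choice of scale. If it holds before a step, then $\hat h_{old}\le h_{new}\le h_{old}\le 1$ for every message. By (2), lowering the stored messages cannot raise a pending one, so $\hat h_{new}\le\hat h_{old}\le h_{new}$. □

**Lemma 4.2** *Consider a step $u\to v$ and a tuple $y$ of $v$. Let $b$ and $b'$ be the beliefs of $y$ before and after the step, and let $s=\sum_{x\sim y}b_u(x)$. Then*

$$b\cdot s\ \le\ b'\ \le\ \min(b,s). \qquad (3)$$

**Proof.** Evaluate all functions at $y$, before the step, and put $c=p_v\prod_{w\in ne(v)-\{u\}}h_w^v$. Since $h_v^u$ has the same value at every $x\sim y$, equation (2) gives

$$b=c\,h_u^v,\qquad s=h_v^u\,\hat h_u^v,\qquad b'=c\,\hat h_u^v.$$

Now apply Lemma 4.1. From $\hat h_u^v\le h_u^v$ we get $b'\le b$. The number $c$ is one term of the sum defining $\hat h_v^u$, so $c\le\hat h_v^u\le h_v^u$ and $b'\le s$. Finally, $bs=b'\,h_u^v\,h_v^u\le b'$. □

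The three results of Dechter and Mateescu can be read off (3).

**THEOREM 4.3 (identical traces)** *Run IBP and DR-AC with the same schedule. Initially and after every step, a tuple has zero belief in IBP if and only if it is removed in DR-AC.*

**Proof.** The sets $\{x : b_u(x)>0\}$ start as $R_u$, and a step $u\to v$ can change only the set at $v$. By (3), $b'>0$ if and only if $b>0$ and $s>0$. This is rule (1). □

**Corollary 1 (convergence)** *A zero belief stays zero. If there are $r$ nodes and each $R_u$ has at most $t$ tuples, no new zero appears after $t\cdot r$ iterations.*

**Proof.** Rule (1) only removes tuples. If an iteration removes none, then every possible step fixes the current relations, and none is removed later. Every earlier iteration removes at least one of at most $t\cdot r$ tuples. □

**THEOREM 4.4 (soundness)** *If IBP at any step gives zero belief to $x$, a tuple of a node or a value of a variable, then $P(x|e)=0$.*

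**Proof.** If $P(x|e)>0$, then $x$ extends to a complete assignment $z$ with $P(z,e)>0$. Initially $b_u(z)=p_u(z)>0$ for all $u$. By (3), a step $u\to v$ replaces $b_v(z)$ by a number at least $b_v(z)\,b_u(z)$, so all these beliefs stay positive. The belief of $x$ is one of them, or a sum containing one of them. □

In particular no belief, and hence no message, is ever identically zero, so normalization is always possible.

### 4.1 THE PROOF APPLIES TO ANY IJGP

*Iterative join-graph propagation* (IJGP) [Mateescu et al.2010] applies rule (2) to a graph whose nodes are clusters. The table $p_u$ is then the product of the CPTs placed in cluster $u$, and $R_u$ is the join of their flat relations. This is an instance of the setting of section 2, so all the statements above hold for IJGP as they stand.

### 4.2 THE TWO VERSIONS OF DR-AC

The messages of IBP and of DR-AC need not have the same zeros.

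**Example 4.5** *Let $A$ and $B$ be binary. Node $u$ holds $P(A)$, with $P(A=0)=1$, and node $v$ holds $P(B|A)=1/2$. Their arc is labeled $A$. Perform $u\to v$ and then $v\to u$. DR-AC sends $\{0\}$ both times, so its second message excludes $A=1$. The second message of IBP is proportional to $\sum_B P(B|A)=1$, which has no zeros. The tuples still agree, because $A=1$ was excluded at $u$ from the start.*

The induction in [Dechter and Mateescu2003] in fact treats a variant of DR-AC, in which $H_v^u$ is left out of the join that $u$ projects for $v$. For that variant the messages do correspond to those of IBP, by the remark on products and sums recalled in section 1.

Theorem 4.3 holds for the variant too. Written with indicator functions, the variant is Definition 3.1 with $p_u$ replaced by the indicator of $R_u$ and with sums replaced by maxima. Its pending messages are at most 1 without rescaling, so the proofs of Lemmas 4.1 and 4.2 apply with the same replacement. Hence the variant also obeys rule (1), and all three algorithms discard the same tuples at the same steps.

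## 5 CONCLUSIONS

At a suitable scale, an IBP update lies between a product and a minimum. On zeros both bounds act as a logical conjunction, so the update acts as a step of arc-consistency. The upper bound shows that IBP finds and keeps every zero that arc-consistency finds. The lower bound shows that it finds no others, and that its zeros are true ones.

The inequality concerns unnormalized beliefs in exact arithmetic. It gives no accuracy guarantee for small positive beliefs, which Dechter and Mateescu studied by experiment.

## References

[Apt1999] K. R. Apt. The essence of constraint propagation. *Theoretical Computer Science*, 221, 1999. arXiv:cs/9811024.

[Dechter and Mateescu2003] R. Dechter and R. Mateescu. A simple insight into iterative belief propagation's success. In *Uncertainty in Artificial Intelligence*, 2003. arXiv:1212.2463.

[Dechter et al.2010] R. Dechter, B. Bidyuk, R. Mateescu and E. Rollon. On the power of belief propagation: A constraint propagation perspective. In *Heuristics, Probability and Causality: A Tribute to Judea Pearl*. College Publications, 2010.

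[Horsch and Havens2000] M. C. Horsch and W. S. Havens. Probabilistic arc consistency: A connection between constraint reasoning and probabilistic reasoning. In *Uncertainty in Artificial Intelligence*, 2000. arXiv:1301.3864.

[Jensen1996] F. V. Jensen. *An Introduction to Bayesian Networks*, chapter 4. UCL Press, 1996.

[Jensen et al.1990] F. V. Jensen, S. L. Lauritzen and K. G. Olesen. Bayesian updating in causal probabilistic networks by local computations. *Computational Statistics Quarterly*, 4, 1990.

[Mateescu et al.2010] R. Mateescu, K. Kask, V. Gogate and R. Dechter. Join-graph propagation algorithms. *Journal of Artificial Intelligence Research*, 37, 2010. arXiv:1401.3489.

[Mooij and Kappen2007] J. M. Mooij and H. J. Kappen. Sufficient conditions for convergence of the sum-product algorithm. *IEEE Transactions on Information Theory*, 53(12), 2007. arXiv:cs/0504030.

[Pearl1988] J. Pearl. *Probabilistic Reasoning in Intelligent Systems*. Morgan Kaufmann, 1988.

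[Wainwright et al.2003] M. J. Wainwright, T. S. Jaakkola and A. S. Willsky. Tree-based reparameterization framework for analysis of sum-product and related algorithms. *IEEE Transactions on Information Theory*, 49(5), 2003.
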